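# Short Proofs of Convergence and Alignment for Learning with Random Backpropagation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation requires each neuron to know the strengths of synapses downstream of it. Feedback alignment removes this requirement by sending errors backward through fixed random weights. Song, Xu and Lafferty (2021) proved two main theorems about this algorithm on wide two-layer networks: the training error decays exponentially, and, for linear networks, regularization aligns the forward weights with the random ones. In this paper we give short, self-contained proofs of both. Convergence follows from an exact recursion for the error, one Lipschitz estimate and one induction. Alignment follows from an approximate conservation law, so the direction of the error never has to be tracked from step to step. The argument also removes the isometry assumption from the alignment theorem and identifies the alignment to leading order.

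## 1 Introduction

A learning rule can serve as a model of the brain only if each synapse has access to the quantities in its own update. Backpropagation does not meet this standard, since its backward pass uses exact copies of the forward weights. Lillicrap et al. (2016) found that these copies can be replaced by fixed random weights. The network still learns, and its forward weights tend to turn toward the random ones. They called the procedure feedback alignment.

Several lines of work seek to explain this behavior. Lillicrap et al. (2016), Baldi et al. (2018) and Girotti et al. (2021) analyze linear networks using invariants of the continuous-time dynamics. Robertson and Koyejo (2024) give such an invariant for ReLU networks. Refinetti et al. (2021) describe an alignment phase followed by a memorization phase, and Garg and Vempala (2021) study low-rank matrix factorization. The work closest to ours is that of Song et al. (2021), who treat the discrete algorithm from a Gaussian initialization. They prove convergence for over-parameterized nonlinear networks (their Theorem 3.2) and alignment for regularized linear networks with nearly isometric data (their Theorem 4.6). We know of no other proof of either theorem.

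In this paper we prove both theorems more simply, and obtain their two regularized convergence theorems along the way. We use none of their lemmas. Apart from elementary probability, the only outside result is the standard bound on the singular values of a Gaussian matrix, which is needed only for linear networks. The next section describes where the savings come from.

## 2 Problem Setting and Overview of Results

Fix data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, and let $X$ have rows $x_i^\top$. The network is
$$x\mapsto \frac1{\sqrt p}\sum_{r=1}^p\beta_r\psi(w_r^\top x),$$
and $W$ has rows $w_r^\top$. At step $t$, the $n\times p$ feature matrix, the outputs and the error are
$$\Phi_{ir}(t)=\frac{\psi(w_r(t)^\top x_i)}{\sqrt p},\qquad f(t)=\Phi(t)\beta(t),\qquad e(t)=f(t)-y.$$
With step size $\eta$, backward weights $b\in\mathbb R^p$ and ridge penalty $\frac12\lambda(t)\|\beta\|^2$, where $\lambda(t)\ge0$, feedback alignment is
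$$
\begin{aligned}
w_r(t+1)&=w_r(t)-\frac{\eta b_r}{\sqrt p}\sum_{j=1}^n e_j(t)\,\psi'(w_r(t)^\top x_j)\,x_j,\\
\beta(t+1)&=q_t\beta(t)-\eta\,\Phi(t)^\top e(t),\qquad q_t=1-\eta\lambda(t).
\end{aligned}\tag{2.1}
$$
The entries of $W(0)$, $\beta(0)$ and $b$ are independent standard Gaussians. We write $\rho_t=q_0\cdots q_{t-1}$ and $S=\sum_t\lambda(t)$. Without regularization, $q_t=\rho_t=1$ and $S=0$. Norms are Euclidean for vectors and spectral for matrices.

The first result concerns the error.

- For a sufficiently wide network, the error contracts by a fixed factor at every step, and each weight moves by $\widetilde O(n/\sqrt p)$ in total (Theorem 3.2).

Song et al. expand the outputs to second order and separately control two moving kernels and a remainder. They then repeat the argument for regularized networks and for linear networks. We keep their observation that the effective kernel starts near a positive definite mean. However, we use a recursion with no remainder, and we control its kernel through one scalar, the accumulated size of the error. One induction then serves all three cases. The use of mean value recursions and path lengths follows the analysis of gradient descent by Oymak and Soltanolkotabi (2019).

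The second result concerns the angle between $\beta$ and $b$.

- For a linear network, a ridge penalty applied for a suitable time gives $\cos\angle(b,\beta(t))\ge c>0$ for all large $t$. No isometry assumption is needed (Theorem 4.4).

Here our argument is different in kind. The earlier proof expresses $\beta(t)$ through a double sum of terms $e(i)^\top XX^\top e(j)$. It bounds this sum by following the direction of the error, both before and after the penalty is removed. We instead show that
$$\langle b,\beta(t)\rangle\approx\langle s(t),f(t)\rangle,\qquad\text{where}\quad s(t)=-\eta\sum_{k<t}e(k).\tag{2.2}$$
Since $f(t)\to y$, it remains to find $s(t)$, and summing the error recursion gives a linear equation for it.

## 3 Convergence with Random Feedback Weights

The usual analysis of a wide network shows that the kernel driving the error stays near its initial mean (Jacot et al., 2018; Du et al., 2019). Under feedback alignment, the first layer contributes nothing to that mean, because $b$ and $\beta(0)$ are independent and centered. The assumption therefore concerns only the second layer.

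**Assumption 3.1.** The matrix with entries $\overline G_{ij}=\mathbb E_{w\sim\mathcal N(0,I_d)}\,\psi(w^\top x_i)\psi(w^\top x_j)$ satisfies $\lambda_{\min}(\overline G)\ge\gamma>0$.

We prove contraction at rate $\mu=\gamma/4$ for nonlinear networks and $\mu=\gamma/2$ for linear networks. Throughout the paper, the step size satisfies
$$\eta\big(\|\overline G\|+2\lambda(t)+\mu+\gamma/4\big)\le2\quad\text{for all }t.\tag{3.1}$$
For example, $\eta(\|\overline G\|+\lambda(t))\le1$ suffices.

**Theorem 3.2.** *Let $\lambda(t)\equiv0$. Suppose that (1) Assumption 3.1 holds, (2) $\psi$ is twice differentiable with $|\psi|,|\psi'|,|\psi''|\le B$, and (3) $\|x_i\|,|y_i|\le B$ for all $i$. There is a constant $C$, depending only on $B$, with the following property. If $\delta\in(0,1)$ and*
$$p\ge C\max\Big(\frac{n^2}{\delta\gamma^2},\ \frac{n^4\log(2/\delta)}{\gamma^4}\Big),\tag{3.2}$$
*then with probability at least $1-\delta$, for all $t\ge0$ and $r\in[p]$,*
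$$\|e(t+1)\|\le\Big(1-\frac{\eta\gamma}4\Big)\|e(t)\|\tag{3.3}$$
*and, with $c_\delta=C\sqrt{\log(2/\delta)}$,*
$$\|w_r(t)-w_r(0)\|\le c_\delta\frac{n\sqrt{\log p}}{\gamma\sqrt p},\qquad|\beta_r(t)-\beta_r(0)|\le c_\delta\frac n{\gamma\sqrt p}.\tag{3.4}$$

Song et al. have $\log p$ in place of $\log(2/\delta)$ in (3.2). Their condition implies ours: since $\gamma\le B^2$, the first term alone gives $p\ge2/\delta$ when $C$ is large.

Our statement makes explicit two points that theirs omits. Both are necessary.

First, the step size must be restricted, since the factor in (3.3) is negative for $\eta>4/\gamma$. Their proof uses $\|I-\eta G\|\le1-3\eta\gamma/4$ for a Gram matrix $G$ with $\|G-\overline G\|\le\gamma/4$, and this implies (3.1).

Second, the constant in (3.4) must depend on $\delta$. Take $n=d=1$, $x_1=1$, $y_1=0$, $\eta=1$ and $\psi=\tanh$. As $p\to\infty$, $e(0)$ converges in law to a nondegenerate Gaussian. With probability tending to one,
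$$\max_r|\psi(w_r(0))|\ge\tfrac12,\qquad \max_r|b_r\psi'(w_r(0))|\ge\tfrac12\sqrt{\log p}.$$
So if $c_\delta$ is replaced by any fixed constant, (2.1) shows that each bound in (3.4) fails at $t=1$ with probability bounded away from zero as $p\to\infty$.

Theorem 3.2 is proved in Appendix A.

## 4 Alignment with Random Feedback Weights

We use the notion of alignment introduced by Song et al.

**Definition 4.1.** The network *aligns* if there are $c>0$ and $T_c$ with $\langle b,\beta(t)\rangle/(\|b\|\|\beta(t)\|)\ge c$ for every $t>T_c$.

### 4.1 Convergence under regularization

As Song et al. point out, (3.4) keeps $\beta(t)$ close to $\beta(0)$, which is nearly orthogonal to $b$. The purpose of the penalty is to erase $\beta(0)$. The proof of Theorem 3.2 allows for such a penalty, and Appendix A proves the next theorem at the same time.

**Theorem 4.2.** *Assume conditions (1)–(3) of Theorem 3.2. There are $c,C>0$, depending only on $B$, such that if (3.2) holds and $S\le c\gamma^2\sqrt p/(\eta n^2)$, then with probability at least $1-\delta$,*
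$$\|e(t+1)\|\le\big(1-\eta\mu-\eta\lambda(t)\big)\|e(t)\|+\eta\lambda(t)\|y\|\quad\text{for all }t\ge0,\tag{4.1}$$
*where $\mu=\gamma/4$.*

The permitted value of $S$ exceeds that in their Theorem 4.2 by a factor of order $\sqrt{\log p}$. The factor $\eta$ in the last term of (4.1) appears in their proofs, though not in their statements.

### 4.2 Alignment for linear networks

Now let $\psi(z)=z$, so that $\overline G=XX^\top$. Assume that for constants $\gamma,M,B>0$,
$$\gamma I\preceq XX^\top\preceq MI,\qquad \sqrt n/B\le\|y\|\le B\sqrt n.\tag{4.2}$$
In the next two theorems, the positive constants $c_0,c,C$ and the constant in $O(\cdot)$ depend only on $\gamma,M,B$. As in Song et al., for $c_S>0$ put
$$S_\lambda=c_S\frac{\gamma\sqrt{\gamma p}}{\eta\sqrt n\,M}.$$

**Theorem 4.3.** *Assume (4.2), $c_S\le c_0$ and $S\le S_\lambda$. If $p\ge C(d+\log(1/\delta))$, then (4.1) holds with $\mu=\gamma/2$, with probability at least $1-\delta$.*

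**Theorem 4.4.** *Assume (4.2). Let $L\ge1$ and suppose $\tau:=c_S/L\le c_0$. Put $\lambda=L\gamma$ and $T=\lfloor S_\lambda/\lambda\rfloor$, and use the schedule*
$$\lambda(t)=\begin{cases}\lambda,&t\le T,\\0,&t>T.\end{cases}$$
*If $p\ge C\tau^{-4}(d+\log(1/\delta))$, then with probability at least $1-\delta$ the error tends to zero, and there is a time $T_c$ such that for all $t>T_c$,*
$$\cos\angle(b,\beta(t))\ge c\tau$$
*and*
$$\langle b,\beta(t)\rangle=(1+O(\tau))\,\eta\lambda(T+1)\,y^\top(\lambda I+XX^\top)^{-1}y.\tag{4.3}$$

This contains Theorem 4.6 of Song et al. There, $c_S$ is a constant and $L$ is a large constant, so $\tau$ is a small constant. Their width $p=\Omega(d\log(d/\delta))$ suffices, because $d+\log(1/\delta)\le3d\log(d/\delta)$ whenever $d/\delta\ge2$.

As in their theorem, the lower bound on the cosine is independent of $n,d,p$ and $\eta$. Ours is also independent of $\delta$. Moreover, the condition number of $XX^\top$ need not be close to one, and $L$ need not be large when $c_S$ is small.

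The relation (2.2) behind the proof is an approximate, regularized relative of the invariants cited in Section 1. The penalty damps the difference between its two sides. Weight decay acts in the same way on the mismatch between forward and backward weights in Kolen and Pollack (1994), and on conserved quantities of gradient flow in Kunin et al. (2021). Theorems 4.3 and 4.4 are proved in Appendix B.

## 5 Discussion

Both main theorems reduce to statements about accumulated error. The sum of the norms of the errors bounds the motion of the kernel, which gives convergence. The sum of the errors themselves determines $\langle b,\beta\rangle$, which gives alignment.

Formula (4.3) also explains the role of the penalty. While the penalty is on, $-e(t)$ is on average close to the ridge regression residual $\lambda(\lambda I+XX^\top)^{-1}y$. This vector has positive inner product with $y$ whatever the spectrum of $XX^\top$, which is why isometry is not needed.

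We have not optimized the dependence on $\tau$, $\gamma$ or $M$, and we do not prove alignment for nonlinear networks. In that case $\Phi(t)b$ and $f(t)$ are driven by different kernels, so (2.2) would have to be modified.

## Appendix A: Convergence for Two-Layer Nonlinear Networks

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants depending only on $B$. Write $z_{ri}(t)=w_r(t)^\top x_i$. We have
$$f(t+1)=\Phi(t)\beta(t+1)+\big(\Phi(t+1)-\Phi(t)\big)\beta(t+1).$$
Apply the mean value theorem to each entry of $\Phi(t+1)-\Phi(t)$ and substitute (2.1). This gives $f(t+1)=q_tf(t)-\eta K(t)e(t)$, that is,
$$e(t+1)=\big(q_tI-\eta K(t)\big)e(t)-\eta\lambda(t)y,\tag{A.1}$$
where, for some $\xi_{ri}(t)$ between $z_{ri}(t)$ and $z_{ri}(t+1)$,
$$K_{ij}(t)=\frac1p\sum_{r=1}^p\Big[\psi(z_{ri}(t))\psi(z_{rj}(t))+x_i^\top x_j\,b_r\beta_r(t+1)\,\psi'(\xi_{ri}(t))\psi'(z_{rj}(t))\Big].\tag{A.2}$$

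### A.1 Concentration at Initialization

Let $G=\Phi(0)\Phi(0)^\top$ and
$$H_{ij}=\frac1p\sum_r x_i^\top x_j\,b_r\beta_r(0)\,\psi'(z_{ri}(0))\psi'(z_{rj}(0)).$$

**Lemma A.1.** *Assume conditions (1)–(3) of Theorem 3.2, and let $p\ge Cn^2/(\delta\gamma^2)$ with $C$ large. With probability at least $1-\delta$,*
$$\|G-\overline G\|+\|H\|\le\frac\gamma8,\qquad\frac1p\sum_r\big(|b_r|+b_r^2|\beta_r(0)|\big)\le3,$$
$$\max_r|b_r|\le2\sqrt{\log p},\qquad\|e(0)\|\lesssim\sqrt{n\log(2/\delta)}.$$

*Proof.* Each entry of $G-\overline G$ and of $H$ is an average of $p$ independent centered variables of variance $O(1)$. By Markov's inequality for the squared Frobenius norms, the first bound fails with probability $O(n^2/(\gamma^2p))$. The average in the second bound has mean at most $2$ and variance $O(1/p)$, so that bound fails with probability $O(1/p)$. The third fails with probability at most $2p\,e^{-2\log p}=2/p$. Since $\gamma\le B^2$, these probabilities total at most $\delta/2$.

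Given $W(0)$, each $f_i(0)$ is a centered Gaussian of variance at most $B^2$. By convexity,
$$\mathbb E\exp\frac{\|f(0)\|^2}{4nB^2}\le\frac1n\sum_i\mathbb E\exp\frac{f_i(0)^2}{4B^2}\le\sqrt2.$$
Hence $\|f(0)\|^2\le4nB^2\log(4/\delta)$ except with probability at most $\delta/2$. Together with $\|y\|\le B\sqrt n$, this gives the last bound. ∎

### A.2 Proof of Theorems 3.2 and 4.2

The eigenvalues of $\overline G$ lie in $[\gamma,\|\overline G\|]$, so (3.1) gives
$$\|q_tI-\eta\overline G\|\le q_t-\eta\mu-\eta\gamma/4.\tag{A.3}$$
In particular, $\eta\mu\le q_t\le1$. Let $E_t\ge0$ be the sequence that satisfies (4.1) with equality:
$$E_0=\|e(0)\|,\qquad E_{t+1}=(q_t-\eta\mu)E_t+\eta\lambda(t)\|y\|.$$
Define
$$\ell(t)=\eta\sum_{k\le t}\|e(k)\|,\qquad R=\eta\sum_{k\ge0}E_k.$$
Summing the recursion for $E_t$ gives
$$\mu R+\eta\sum_k\lambda(k)E_k\le\|e(0)\|+\eta S\|y\|.\tag{A.4}$$
These facts and the next lemma do not use boundedness of $\psi$, so they also apply to linear networks.

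**Lemma A.2.** *Suppose that $\|K(t)-\overline G\|\le\gamma/4$ for every $t$ with $\ell(t)\le R$. Then (4.1) holds, and $\|e(t)\|\le E_t$ and $\ell(t)\le R$ for all $t$.*

*Proof.* Suppose $\|e(k)\|\le E_k$ for all $k\le t$. Then $\ell(t)\le R$, so $\|q_tI-\eta K(t)\|\le q_t-\eta\mu$ by (A.3). Now (A.1) gives (4.1) at time $t$, and therefore $\|e(t+1)\|\le E_{t+1}$. ∎

*Proof of Theorems 3.2 and 4.2.* Work on the event of Lemma A.1, and put $u=R\sqrt{n/p}$. By (A.4), (3.2) and the bound on $S$,
$$u\lesssim\frac{n\big(\sqrt{\log(2/\delta)}+\eta S\big)}{\gamma\sqrt p}\le(C^{-1/2}+c)\frac\gamma n.\tag{A.5}$$
Suppose $\ell(t)\le R$. Summing the updates (2.1) and using $\|e\|_1\le\sqrt n\|e\|$, we get
$$\|w_r(k)-w_r(0)\|\lesssim|b_r|u,\qquad|\beta_r(k)-\rho_k\beta_r(0)|\lesssim u\qquad\text{for }k\le t+1.\tag{A.6}$$
Thus both $z_{ri}(t)$ and $\xi_{ri}(t)$ lie within $O(|b_r|u)$ of $z_{ri}(0)$, for every $i$.

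In (A.2), replace these arguments by their initial values, and replace $\beta_r(t+1)$ by $\rho_{t+1}\beta_r(0)$. The resulting matrix is $G+\rho_{t+1}H$. Since $\psi$ and $\psi'$ are bounded and Lipschitz, the $r$th summand changes by $O\big(u(|b_r|+b_r^2|\beta_r(0)|)\big)$. By Lemma A.1, each entry of the matrix therefore changes by $O(u)$. Hence
$$\|K(t)-\overline G\|\le\|G-\overline G\|+\|H\|+O(nu)\le\gamma/4,$$
provided $C$ is large and $c$ is small.

Lemma A.2 now gives (4.1), and shows that (A.6) holds for every $k$. When $S=0$, (4.1) is (3.3). The bounds (3.4) follow from (A.6), the first inequality in (A.5), and $\max_r|b_r|\le2\sqrt{\log p}$. ∎

## Appendix B: Alignment for Two-Layer Linear Networks

Now $\psi(z)=z$, $\overline G=XX^\top$ and $\mu=\gamma/2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma,M,B$.

With $s(t)$ as in (2.2), summing (2.1) gives $W(t)=W(0)+b\,s(t)^\top X/\sqrt p$. This rank-one formula is also used by Refinetti et al. (2021) and Song et al. (2021). Together with (A.2), it gives
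$$\Phi(t)=\Phi(0)+\frac1p\overline Gs(t)b^\top,\qquad K(t)=\Phi(t)\Phi(t)^\top+\frac{\langle b,\beta(t+1)\rangle}p\,\overline G.\tag{B.1}$$

Let $\varepsilon\in(0,1]$ and $p\ge C\varepsilon^{-2}(d+\log(1/\delta))$. By Appendix C, the $p\times(d+2)$ matrix $Z=(W(0),\beta(0),b)$ satisfies $\|Z^\top Z/p-I\|\le\varepsilon$ with probability at least $1-\delta$. We work on this event. Reading off the blocks of $Z^\top Z$, and noting that (4.2) forces $n\le d$, we obtain
$$
\begin{gathered}
\|\Phi(0)\Phi(0)^\top-\overline G\|\lesssim\varepsilon,\qquad\|\Phi(0)b\|,\ \|y\|,\ \|e(0)\|\lesssim\varepsilon\sqrt p,\\
|\langle b,\beta(0)\rangle|,\ \big|\|b\|^2-p\big|,\ \big|\|\beta(0)\|^2-p\big|\le\varepsilon p.
\end{gathered}\tag{B.2}
$$

**Lemma B.1.** *If $\ell(t)\le\sqrt p$, then $\|\Phi(t)\|\lesssim1$ and $\|K(t)-\overline G\|\lesssim\varepsilon+\ell(t)/\sqrt p$.*

*Proof.* For $k\le t$ we have $\|s(k)\|\le\ell(t)$. So (B.1) and (B.2) give $\|\Phi(k)-\Phi(0)\|\lesssim\ell(t)/\sqrt p$ and $\|\Phi(k)\|\lesssim1$. Summing (2.1) then gives $\|\beta(t+1)-\rho_{t+1}\beta(0)\|\lesssim\ell(t)$, whence $|\langle b,\beta(t+1)\rangle|/p\lesssim\varepsilon+\ell(t)/\sqrt p$. Substitute these bounds into the formula for $K(t)$ in (B.1). ∎

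*Proof of Theorem 4.3.* Take $\varepsilon=c_0$. By (A.4) and (B.2), $R\lesssim c_0\sqrt p$. For small $c_0$, Lemma B.1 verifies the hypothesis of Lemma A.2. ∎

The next lemma bounds any quantity that is damped by the penalty and driven by the error. The bound does not grow with the duration of the penalty.

**Lemma B.2.** *Suppose that (4.1) holds, and that vectors $v(t)$ satisfy $\|v(t+1)-q_tv(t)\|\le\kappa\eta\|e(t)\|$ for all $t$. Then*
$$\|v(t)\|\le\rho_t\Big(\|v(0)\|+\frac\kappa\mu\|e(0)\|\Big)+\frac\kappa\mu\|y\|.$$

*Proof.* Inequality (4.1) can be written as
$$\|e(t+1)\|-\|y\|\le q_t\big(\|e(t)\|-\|y\|\big)-\eta\mu\|e(t)\|.$$
So $V(t)=\|v(t)\|+\frac\kappa\mu(\|e(t)\|-\|y\|)$ satisfies $V(t+1)\le q_tV(t)$. Hence $V(t)\le\rho_tV(0)$, which implies the claim. ∎

*Proof of Theorem 4.4.* Take $\varepsilon=\tau^2$ and put $N=T+1$. We have $0<N-S_\lambda/\lambda\le1$ and $\eta\le2/\gamma$. The definition of $S_\lambda$ and the bound $\|y\|\lesssim\tau^2\sqrt p$ therefore give
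$$\eta N\|y\|\asymp\tau\sqrt p.\tag{B.3}$$
Since $\lambda\ge\gamma$, it follows that for $t\ge N$,
$$\rho_t=(1-\eta\lambda)^N\le e^{-\eta\gamma N}\le(\eta\gamma N)^{-2}\lesssim\frac{\|y\|^2}{\tau^2p}\lesssim\frac{\|y\|}{\sqrt p}.\tag{B.4}$$

*Step 1: the size of the error.* Since $E_{t+1}\le q_tE_t+(1-q_t)\|y\|$, we have $E_t\le\max(E_0,\|y\|)\lesssim\tau^2\sqrt p$ for all $t$. By (A.4), and by geometric decay from time $N$ on,
$$\eta\sum_{t<N}E_t\le\frac{E_0}\lambda+\eta N\|y\|\lesssim\tau\sqrt p,\qquad\eta\sum_{t\ge N}E_t=\frac{E_N}\mu\lesssim\tau^2\sqrt p.\tag{B.5}$$
Thus $R\lesssim\tau\sqrt p$. For small $c_0$, Lemmas B.1 and A.2 show that (4.1) holds, that $\|e(t)\|\le E_t\to0$, and that for all $t$,
$$
\begin{gathered}
\|e(t)\|,\ \|f(t)\|\lesssim\tau^2\sqrt p,\qquad\|s(t)\|\le\ell(t)\lesssim\tau\sqrt p,\\
\|K(t)-\overline G\|\lesssim\tau,\qquad\|\Phi(t)\|\lesssim1.
\end{gathered}\tag{B.6}
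$$

*Step 2: the conservation law.* Let $Q(t)=\langle b,\beta(t)\rangle-\langle s(t),f(t)\rangle$. Use (2.1), the identities $s(t+1)=s(t)-\eta e(t)$ and $f(t+1)=q_tf(t)-\eta K(t)e(t)$, and the symmetry of $K(t)$ in (B.1). They give
$$Q(t+1)-q_tQ(t)=\eta\,\big\langle K(t)s(t)-\Phi(t)b+f(t+1),\ e(t)\big\rangle.$$
By (B.1),
$$K(t)s(t)-\Phi(t)b=\Big(K(t)-\frac{\|b\|^2}p\overline G\Big)s(t)-\Phi(0)b.$$
This vector and $f(t+1)$ both have norm $O(\tau^2\sqrt p)$, by (B.2) and (B.6).

So Lemma B.2 applies to $v=Q$, with $\kappa\lesssim\tau^2\sqrt p$ and $|Q(0)|\le\tau^2p$. It also applies to $v=\beta$, with $\kappa\lesssim1$ and $\|\beta(0)\|\le\sqrt{2p}$. In view of (B.4),
$$|Q(t)|\lesssim\tau^2\sqrt p\,\|y\|,\qquad\|\beta(t)\|\lesssim\|y\|\qquad\text{for }t\ge N.\tag{B.7}$$

*Step 3: the accumulated error.* Summing (A.1) over $t<N$ gives
$$(\lambda I+\overline G)s(N)=\eta\lambda Ny+e(N)-e(0)+\eta\sum_{t<N}\big(K(t)-\overline G\big)e(t).$$
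By (B.6), the last three terms have norm $O(\tau^2\sqrt p)$. By (B.5), so does $s(t)-s(N)$ for $t\ge N$. Since $\|(\lambda I+\overline G)^{-1}\|\le1/\gamma$,
$$s(t)=\eta\lambda N(\lambda I+\overline G)^{-1}y+O(\tau^2\sqrt p)\qquad\text{for }t\ge N.$$

Choose $T_c\ge N$ so that $\|e(t)\|\le\tau\|y\|$ for all $t>T_c$. For such $t$, (B.6) and (B.7) give
$$
\begin{aligned}
\langle b,\beta(t)\rangle&=\langle s(t),y\rangle+\langle s(t),e(t)\rangle+Q(t)\\
&=\eta\lambda N\,y^\top(\lambda I+\overline G)^{-1}y+O(\tau^2\sqrt p\,\|y\|).
\end{aligned}
$$
By (B.3), the main term is at least
$$\frac\lambda{\lambda+M}\,\eta N\|y\|^2\ge\frac\gamma{\gamma+M}\,\eta N\|y\|^2\asymp\tau\sqrt p\,\|y\|.$$
This proves (4.3). For small $c_0$, it also gives $\langle b,\beta(t)\rangle\gtrsim\tau\sqrt p\,\|y\|$. Finally, $\|b\|\|\beta(t)\|\lesssim\sqrt p\,\|y\|$ by (B.2) and (B.7), so $\cos\angle(b,\beta(t))\ge c\tau$. ∎

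## Appendix C: A Technical Lemma

The following standard result was used to obtain (B.2).

**Lemma C.1** (Vershynin, 2012, Corollary 5.35). *Let $Z$ be a $p\times k$ matrix with independent standard Gaussian entries, where $p\ge k$. For each $a\ge0$, with probability at least $1-2e^{-a^2/2}$, all singular values of $Z$ lie in $[\sqrt p-\sqrt k-a,\ \sqrt p+\sqrt k+a]$.*

Take $a^2=2\log(2/\delta)$. If $\varepsilon\in(0,1]$ and $p\ge18\varepsilon^{-2}(k+a^2)$, then $\sqrt k+a\le\varepsilon\sqrt p/3$. So with probability at least $1-\delta$, the singular values of $Z/\sqrt p$ lie within $\varepsilon/3$ of one, and therefore $\|Z^\top Z/p-I\|\le\varepsilon$.
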